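\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ah}{\widehat{\alpha}_n}
\newcommand{\Fn}{\widehat{F}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{Sharp logarithmic detection boundaries for weighted and finite-accuracy Laplace-transform tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Kolmogorov--Smirnov test detects all departures whose Kolmogorov distance from the null is of larger order than $n^{-1/2}$. For weighted Stein--Laplace tests of the Pareto family with unknown shape and known endpoint, we show that the corresponding order is $1/\log n$ at best. At shape $\alpha$, every quadratic, supremum or signed-integral test with a nonnegative weight is asymptotically powerless against some alternative at distance at least $c/\log n$, whenever $c<\pi^2\{\alpha/(\alpha+1)\}^{\alpha+1}$. Weights and critical values may depend arbitrarily on $n$ and on the fitted shape, and $n^{o(1)}$ tests may be combined. Among alternatives whose fitted shape converges to $\alpha$, one explicit weight attains this constant, and we also find the exact constant for the unweighted statistic. A second result covers every rule that tolerates a uniform error $e^{-\ell_n}$ in the empirical Laplace transform, where $\frac12\log n\le\ell_n\le n^{1/12}$. For a positive continuous null density $p$ on $(1,\infty)$ that satisfies mild endpoint and tail conditions, the exact boundary over these rules is $\pi^2\sup_x(x-1)p(x)/(2\ell_n)$. The lower bounds come from a coupling under which samples from different distributions have exactly the same first $d$ sample moments.
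\end{abstract}

\section{Introduction}

The Pareto type-I law $\mathcal P(\alpha)$, with distribution function $1-x^{-\alpha}$ for $x\ge1$, is the basic model for heavy-tailed data. Given independent and identically distributed (iid) observations $X_1,\ldots,X_n$ with distribution $F$ on $[1,\infty)$, its fit is assessed by testing
\[
H_0:F\in\mathscr P:=\{\mathcal P(\alpha):\alpha>0\}.
\]

Many tests for distributions on a half-line aggregate a discrepancy computed from the empirical Laplace transform. Examples are the exponentiality tests of \citet{BH91}, \citet{H93} and \citet{HM02}, and the Pareto tests of \citet{M09} and \citet{BK26}. \citet{BEK26} introduced a Stein--Laplace discrepancy for $H_0$. They proved that its signed integral $T_n$ misses some alternatives, whereas its integrated square $S_n$ is consistent against every fixed alternative with a finite positive logarithmic moment. Nevertheless, for one alternative in their study with $n=100$, the test based on $S_n$ rejects in about $6\%$ of the samples and the Kolmogorov--Smirnov test in $100\%$. They leave open which departures the discrepancy represents weakly, and how a weight could improve its sensitivity.

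Several known results bear on these questions. Laplace inversion is exponentially ill-posed \citep{ES08}, and remainders of logarithmic order are classical in the Tauberian theorems of Freud and Korevaar \citep[Chapter~VII]{K04}. Likewise, finitely many population moments say little about the center of a distribution \citep{LB00}. These facts concern population quantities. They do not by themselves limit a test, since the empirical transform determines the whole sample and its fluctuations also carry information. On the statistical side, \citet{J00} showed that any test has appreciable local power in only finitely many directions. Unregularized kernel and kernel Stein tests have suboptimal separation rates \citep{BLY21,HSB24}. In that setting, optimal rates can be restored by spectral regularization or, for Gaussian kernels, by tuning the bandwidth \citep{LY24}. The second remedy amounts to reweighting an empirical characteristic function.

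We show that reweighting cannot repair the Stein--Laplace test, and we determine exactly what it can achieve. Departures are measured by the Kolmogorov distance $d_K$. Put
\begin{equation}\label{eq:mPareto}
m_0(\alpha):=\Bigl(\frac{\alpha}{\alpha+1}\Bigr)^{\alpha+1},\qquad m_1(\alpha):=\sqrt{\alpha\,m_0(\alpha)}.
\end{equation}
Among alternatives whose fitted shape converges to $\alpha$, the detection boundary of $S_n$ is $\pi^2m_1(\alpha)/\log n$. With a larger constant the power tends to one, and with a smaller constant the worst-case power does not exceed the size asymptotically. The best boundary over all quadratic, supremum and signed-integral statistics with nonnegative weights is $\pi^2m_0(\alpha)/\log n$. This remains true if weights and critical values depend on $n$ and on the fitted shape, and if $n^{o(1)}$ such tests are combined. In the worst case, these tests thus need exponentially many observations in $1/\eps$ to detect a distance $\eps$, whereas the Kolmogorov--Smirnov test needs a number of order $\eps^{-2}$.

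The obstruction extends beyond weighted statistics and beyond the Pareto law. Let the null density $p$ satisfy condition (A) below, and let $\frac12\log n\le\ell_n\le n^{1/12}$. Over all rules that keep their level when the empirical transform is perturbed by at most $e^{-\ell_n}$, the exact boundary is
\[
\frac{\pi^2}{2\ell_n}\,\sup_{x>1}\,(x-1)p(x).
\]
The tolerance may be far smaller than the sampling error, and even far smaller than the contribution of one observation. Matching population transforms is therefore not enough. Our main tool is a coupling of a null sample with a non-null sample under which a growing number of sample moments, as well as the parameter estimate, agree exactly.

Section~\ref{sec:setting} fixes the notation and proves the inversion inequality behind the upper bounds. Section~\ref{sec:coupling} constructs the coupling, and Section~\ref{sec:asymptotics} derives the detection boundaries. Section~\ref{sec:examples} treats exponentiality tests, smooth alternatives and a numerical example. Section~\ref{sec:conclusion} discusses the scope of the results.

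\section{Laplace transforms and the Kolmogorov distance}\label{sec:setting}

\subsection{The Stein--Laplace discrepancy}

We identify distributions on $[1,\infty)$ with their distribution functions; laws on $[0,\infty)$ are included after a shift by one. Write $d_K(F,G):=\sup_x|F(x)-G(x)|$ and $d_K(F,\mathscr G):=\inf_{G\in\mathscr G}d_K(F,G)$. Let $\Fn$ be the empirical distribution function, and put
\[
L_F(t):=\int e^{-t(x-1)}\dd F(x),\qquad L_n:=L_{\Fn},\qquad t>0.
\]
The letter $C$ denotes constants that do not depend on $n$ and may change from line to line. For $0\le a\le1$ and a distribution $P$ with density $p$, define
\[
\mathbb C_a:=\{z\in\mathbb C:\operatorname{Re}z>1-a\},\qquad
m_a(P):=\sup_{x>1}p(x)\sqrt{(x-1)(x-1+2a)}.
\]
Our assumption on a general null distribution is the following.
\begin{itemize}
\item[(A)] The density $p$ is positive and continuous on $(1,\infty)$, and both $m_1(P)$ and $\int\log x\dd P(x)$ are finite.
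\end{itemize}
Since $m_0\le m_a\le m_0+\sqrt a\,m_1$, condition (A) implies $m_a\to m_0$ as $a\downarrow0$. It holds for $\mathcal P(\alpha)$, and we write $m_a(\alpha)$ in that case. Direct maximization gives \eqref{eq:mPareto}.

For the Pareto family, let $\ah:=n/\sum_j\log X_j$ and
\[
g_{t,\alpha}(x):=\Bigl(t+\frac{\alpha+1}{x}\Bigr)e^{-t(x-1)}.
\]
The identity of \citet[Theorem~1]{BEK26} states that $g_{t,\alpha}$ has mean $\alpha$ under $\mathcal P(\alpha)$. We work with
\[
Z_n(t):=\sqrt n\Bigl\{\ah-\frac1n\sum_{j=1}^ng_{t,\ah}(X_j)\Bigr\},\qquad t>0.
\]
Their discrepancy is $D_n(t)=n^{-1/2}e^{-t}Z_n(t)$, and their statistics are $T_n=\int_0^\infty D_n\dd t$ and $S_n=\int_0^\infty D_n^2\dd t$. The function $g_{t,\alpha}$ decreases from $t+\alpha+1$ to zero, so integration by parts gives
\begin{equation}\label{eq:envelope}
|Z_n(t)|\le(t+\ah+1)\sqrt n\,d_K\bigl(\Fn,\mathcal P(\ah)\bigr).
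\end{equation}
Under $H_0$, the variable $\sqrt n\,d_K(\Fn,\mathcal P(\ah))$ is bounded in probability, and its law does not depend on $\alpha$.

\subsection{An inversion inequality}

The next lemma transfers Esseen's smoothing argument, with the extremal functions of Beurling and Selberg \citep{V85}, from a strip to a half-plane.

\begin{lem}\label{lem:inversion}
Assume \textup{(A)}, and let $0<a\le1$ and $j\in\{0,1\}$. For distributions $F$ and $G$ on $[1,\infty)$, define $\Lambda\ge0$ by
\[
\Lambda^2:=\int_0^\infty\Bigl(\int x^{-j}e^{-t(x-1)}\dd(F-G)(x)\Bigr)^2e^{-2at}\dd t.
\]
There is an absolute constant $C$ such that, for all $\Omega>0$ and $U\ge2$,
\[
d_K(F,P)\le\frac{\pi m_a(P)}{\Omega}+1-P(U)+C\Bigl\{d_K(G,P)+\frac1U+U^3e^{\pi\Omega/2}\Lambda\Bigr\}.
\]
\end{lem}

\begin{proof}
Beurling's function $B$ is entire of exponential type $2\pi$. On the real line it is real and of bounded variation, with $B\ge\operatorname{sgn}$ and $\int(B-\operatorname{sgn})=1$; see \citet{V85}. Fix $1<u\le U$, substitute $x=1-a+a\cosh y$, and let $y_0>0$ correspond to $x=u$. The even entire functions
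\[
\chi_\pm(y):=\pm\frac12\Bigl\{B\Bigl(\pm\frac{\Omega(y_0+y)}{2\pi}\Bigr)+B\Bigl(\pm\frac{\Omega(y_0-y)}{2\pi}\Bigr)\Bigr\}
\]
satisfy $\chi_-\le\mathbf 1_{[-y_0,y_0]}\le\chi_+$ and $\int_0^\infty|\chi_\pm-\mathbf 1_{[0,y_0]}|\dd y=\pi/\Omega$. They have exponential type $\Omega$ and are bounded on the real line by an absolute constant. Hence $|\chi_\pm|\le Ce^{\pi\Omega/2}$ on the strip $|\operatorname{Im}y|<\pi/2$.

The substitution maps this strip onto $\mathbb C_a$ and identifies only $y$ with $-y$. Thus $h_\pm(x):=\chi_\pm(y)$ are holomorphic on $\mathbb C_a$ and obey the same bound. Since $\mathrm dx/\mathrm dy=\sqrt{(x-1)(x-1+2a)}$ for $y>0$,
\[
h_-\le\mathbf 1_{[1,u]}\le h_+\ \text{ on }[1,\infty),\qquad\int|h_\pm-\mathbf 1_{[1,u]}|\dd P\le\frac{\pi m_a(P)}{\Omega}.
\]

Put $r(z):=(1+z/U^2)^{-2}$. On $\mathbb C_a$ we have $|z^jr(z)|\le U^2/|1+z/U^2|$. The Paley--Wiener theorem therefore gives
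\[
z^jr(z)h_\pm(z)=\int_0^\infty e^{-t(z-1+a)}\varphi_\pm(t)\dd t,\qquad\|\varphi_\pm\|_{L^2}\le CU^3e^{\pi\Omega/2}.
\]
By Fubini's theorem and the Cauchy--Schwarz inequality, $|\int rh_\pm\dd(F-G)|\le CU^3e^{\pi\Omega/2}\Lambda$. The variation of $rh_\pm$ on $[1,\infty)$ is at most $C$, so $|\int rh_\pm\dd(G-P)|\le Cd_K(G,P)$. Finally, $1-2/U\le r\le1$ on $[1,U]$, whence
\[
\int rh_-\dd F\le F(u)\le\int rh_+\dd F+\frac2U,
\]
while $\int rh_\pm\dd P$ differs from $P(u)$ by at most $\pi m_a(P)/\Omega+2/U$. This bounds $|F(u)-P(u)|$ for $1<u\le U$, and for $u=1$ by right continuity. For $u>U$, monotonicity adds at most $1-P(U)$.
\end{proof}

Take $U=e^{\eps\ell}$ and $\Omega=2(1-4\eps)\ell/\pi$. Condition (A) gives $1-P(U)=o(1/\ell)$ as $\ell\to\infty$. Letting $\eps\downarrow0$ afterwards, we obtain
\begin{equation}\label{eq:inversion}
\Lambda\le e^{-\ell+o(\ell)},\quad d_K(G,P)=o(1/\ell)\quad\Longrightarrow\quad d_K(F,P)\le\frac{\pi^2m_a(P)+o(1)}{2\ell}.
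\end{equation}
For $P=\mathcal P(\alpha)$, this holds uniformly for $\alpha$ in compact subsets of $(0,\infty)$.

\section{Samples with nearly the same transform}\label{sec:coupling}

\subsection{Shifting a sum exactly}

We first show that a vector of sums can be shifted by a prescribed small amount without changing the law of the sample. Splitting off a smooth component for such a purpose is a standard device in central limit theorems for total variation; see \citet{BC16}. We need explicit dependence on the dimension. Below, $|\cdot|$ is the Euclidean norm for vectors and $\|\cdot\|$ is the operator norm for matrices.

\begin{lem}\label{lem:shift}
Let $Y_1,\ldots,Y_N$ be iid with a density that is at least $1/\Gamma$ on disjoint intervals $I_1,\ldots,I_d$ of length $6r$. Let $\phi$ be a smooth $\mathbb R^d$-valued function with $|\phi''|\le\Gamma/r$ on these intervals. Suppose that $\mathbf J(y):=(\phi'(y_1),\ldots,\phi'(y_d))$ satisfies $\|\mathbf J^{-1}\|\le\Gamma$ on $I_1\times\cdots\times I_d$. For every $\Delta\in\mathbb R^d$, there is a coupling with a sample $Y_1',\ldots,Y_N'$ of the same joint law such that
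\[
\sum_j\phi(Y_j')=\sum_j\phi(Y_j)+\Delta,\qquad\sum_j|Y_j'-Y_j|\le\Gamma\sqrt d\,|\Delta|,
\]
outside an event of probability at most $C\{de^{-Nr/C}+|\Delta|\sqrt{d/(Nr^3)}\}$. The constant $C$ depends only on $\Gamma$.
\end{lem}

\begin{proof}
Choose smooth functions $f_k$ supported in the middle third of $I_k$, with $\int f_k^2=1$, $f_k^2\le C/r$ and $\int(f_k')^2\le C/r^2$. The density of $Y_j$ dominates $cr\sum_kf_k^2$ for some $c=c(\Gamma)>0$. We may therefore give each observation the mark $k$ with probability $cr$, in such a way that an observation with mark $k$ has density $f_k^2$. Outside an event of probability $de^{-cNr/8}$, every mark occurs at least $N':=\lceil cNr/2\rceil$ times. Conditionally on the marks, we can then form $N'$ independent vectors with density $f^2$, where $f(y):=\prod_kf_k(y_k)$.

Move each vector for unit time along the field $V:=\mathbf J^{-1}\Delta/N'$. We may assume $\Gamma|\Delta|/N'\le r$, since otherwise the asserted probability bound exceeds one for large $C$. The paths then stay inside the box. Along each path, $\sum_k\phi(y_k)$ has derivative $\mathbf JV=\Delta/N'$. The moved sample thus satisfies both displayed relations.

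It remains to restore its law. Cut off $V$ smoothly near the boundary of the box. Its flow acts on square roots of densities as a unitary group on $L^2$, with generator $-(V\cdot\nabla+\frac12\operatorname{div}V)$. Differentiating $\mathbf JV=\Delta/N'$ gives $\partial_kV=-\mathbf J^{-1}\phi''(y_k)V_k$. The square root $\widetilde f$ of the density of a moved vector consequently satisfies
\[
\|\widetilde f-f\|_{L^2}\le\Bigl\|V\cdot\nabla f+\tfrac12f\operatorname{div}V\Bigr\|_{L^2}\le\frac{C\sqrt d\,|\Delta|}{N'r}.
\]
Squared Hellinger distances are subadditive over products. Hence the total variation distance between the laws of the $N'$ moved and unmoved vectors is at most $C\sqrt d\,|\Delta|/(r\sqrt{N'})$. A maximal coupling replaces the moved vectors by vectors with the original law, and changes them only with this probability.
\end{proof}

Both marginal laws in Lemma~\ref{lem:shift} are free of $\Delta$. We can therefore apply it conditionally, with $\Delta$ determined by other observations, without affecting independence within either sample.

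\subsection{Matching sample moments}

Two distributions that share $d$ moments usually give different covariance matrices to the first $d$ sample moments, because these matrices involve moments up to order $2d$. Matching $2d$ moments would lose a factor of two in the final constants. We avoid this loss by placing a narrow perturbation at a random location and using the second-moment method for mixtures \citep{IS03}.

\begin{prop}\label{prop:moments}
Let $Q$ have a positive continuous density on $[-1,1]$. Write $u=\cos\vartheta$, and let $q$ be the density of $\vartheta\in[0,\pi]$ under $Q$. Fix $\vartheta_0\in(0,\pi)$ and $\eps\in(0,1)$. For all large $d$, there are distributions $Q_1,\ldots,Q_M$ with continuous densities on $[-1,1]$ and the following properties.
\begin{itemize}
\item[(a)] Each $Q_i$ has the same first $d$ moments as $Q$.
\item[(b)] Each $Q_i$ gives mass at least $(1-\eps)2\pi q(\vartheta_0)/d$ to an interval of length at most $\eps/d$.
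\item[(c)] Let $\iota$ be uniform on $\{1,\ldots,M\}$, and let $n\ge2$. A sample of size $n$ from $Q$ can be coupled with a sample that, given $\iota$, is iid from $Q_\iota$, so that their first $d$ sample moments coincide outside an event of probability at most
\[
C\bigl(d^{-1/4}+d^{11/2}n^{-1/2}\log n\bigr).
\]
\end{itemize}
The constant $C$ depends only on $Q$, $\vartheta_0$ and $\eps$.
\end{prop}

\begin{proof}
We construct the alternatives, compare the Gaussian approximations of their sample moments, and then pass to the samples. Fix a small $\delta>0$, depending on $\eps$. Constants do not depend on $d$.

\emph{Step 1: the alternatives.} Let
\[
K_k(\vartheta):=\Bigl\{\frac{\sin(k\vartheta/2)}{k\sin(\vartheta/2)}\Bigr\}^2.
\]
This is a cosine polynomial of degree $k-1$, with mean $1/k$ and $0\le K_k\le K_k(0)=1$. Put $k:=\lceil\delta d\rceil$, $\nu:=d+k+2$ and $M:=\lfloor\sqrt d\rfloor$. Let $\vartheta_1,\ldots,\vartheta_M$ be the first $M$ points of $(2\pi/\nu)\mathbb Z$ to the right of $\vartheta_0$. They converge uniformly to $\vartheta_0$. Define cosine polynomials of degree at most $k+1$ by
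\begin{equation}\label{eq:psi}
\psi_i(\vartheta):=(1-2\delta)q(\vartheta_0)\Bigl(\frac{\sin\vartheta}{\sin\vartheta_0}\Bigr)^2\{K_k(\vartheta-\vartheta_i)+K_k(\vartheta+\vartheta_i)\}.
\end{equation}
For large $d$,
\begin{equation}\label{eq:psibounds}
0\le\psi_i\le(1-\delta)q,\qquad\sum_i\psi_i\le Cq,\qquad\int_0^\pi\frac{\psi_i(\vartheta)}{\sin^2\vartheta}\dd\vartheta\le\frac Cd.
\end{equation}
The first bound follows from continuity of $q$ at $\vartheta_0$, the inequality $\sin^2\vartheta\le Cq(\vartheta)$, and uniform decay of $K_k$ away from $2\pi\mathbb Z$. For the second, the translates of $K_k$ by all $\nu$ lattice points in one period sum to $\nu/k\le C$. The third follows from the mean of $K_k$.

Choose $k_0$ such that $\Pi:=k_0K_{k_0}-1$ satisfies $\int_{-\delta}^\delta(1+\Pi)\ge2\pi(1-\delta)$. Then $\Pi\ge-1$ is a cosine polynomial without constant term. Let $\widetilde Q_i$ have the angular density
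\[
q(\vartheta)+\psi_i(\vartheta)\Pi(\nu\vartheta),
\]
and put $Q_i:=\delta Q+(1-\delta)\widetilde Q_i$. This density is nonnegative by \eqref{eq:psibounds}. If $h$ is a polynomial in $u$ of degree at most $d$, then $h\psi_i$ has degree less than $\nu$ and is orthogonal to $\Pi(\nu\,\cdot)$ on $[0,\pi]$. Hence $\widetilde Q_i$ and $Q_i$ are probability distributions with the same first $d$ moments as $Q$, which proves (a).

On the interval $|\vartheta-\vartheta_i|\le\delta/\nu$, we have $\psi_i\ge(1-4\delta)q(\vartheta_0)$ for large $d$. The density of $\widetilde Q_i$ is at least $\psi_i\{1+\Pi(\nu\,\cdot)\}$. Thus $Q_i$ gives this interval mass at least $(1-6\delta)2\pi q(\vartheta_0)/\nu$. Since $\nu/d\to1+\delta$, part (b) follows for small $\delta$.

\emph{Step 2: the Gaussian comparison.} Consider the $d$-dimensional space of polynomials $h$ of degree at most $d$ with $\int h\dd Q=0$, equipped with the scalar product of $L^2(Q)$. Define symmetric operators on it by
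\[
\langle\mathbf A_ih,h\rangle:=\int_0^\pi h^2\psi_i\,\Pi(\nu\vartheta)\dd\vartheta,\qquad\langle\mathbf B_ih,h\rangle:=\int_0^\pi h^2\psi_i\dd\vartheta.
\]
An orthonormal basis $(e_1,\ldots,e_d)$ has mean zero and covariance matrix $\mathbf I+\mathbf A_i$ under $\widetilde Q_i$.

The degree of $h^2\psi_i$ is less than $2\nu$, so only the first harmonic of $\Pi$ contributes to $\mathbf A_i$. Replacing $\Pi(\nu\vartheta)$ by $\Pi(\nu\vartheta+\pi)$ therefore changes the sign of $\mathbf A_i$. Both functions are at least $-1$. Together with \eqref{eq:psibounds}, this gives
\begin{equation}\label{eq:operators}
-\mathbf B_i\preceq\mathbf A_i\preceq\mathbf B_i\preceq(1-\delta)\mathbf I,\qquad\sum_i\mathbf B_i\preceq C\mathbf I,\qquad\tr\mathbf B_i\le C.
\end{equation}
For the trace bound, note that $h\sin\vartheta$ is a sine polynomial of degree at most $d+1$. The Cauchy--Schwarz inequality for its coefficients gives $h^2\sin^2\vartheta\le Cd\int h^2\dd Q$. Hence $\sum_le_l^2\le Cd/\sin^2\vartheta$, and the last bound in \eqref{eq:psibounds} applies.

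Let $\mathcal L_i$ be the density of $\mathrm N(0,\mathbf I+\mathbf A_i)$ with respect to $\mathrm N(0,\mathbf I)$. Since $\|\mathbf A_i\|<1$, a Gaussian integral gives, under $\mathrm N(0,\mathbf I)$,
\[
\mathbb E[\mathcal L_i\mathcal L_j]=\det(\mathbf I-\mathbf A_i\mathbf A_j)^{-1/2}=\exp\Bigl\{\sum_{l\ge1}\frac{\tr[(\mathbf A_i\mathbf A_j)^l]}{2l}\Bigr\}.
\]
By \eqref{eq:operators}, $\mathbf A_i=\mathbf B_i^{1/2}\mathbf C_i\mathbf B_i^{1/2}$ with $\|\mathbf C_i\|\le1$. The operator $\mathbf W:=\mathbf B_i^{1/2}\mathbf B_j^{1/2}$ has norm at most $1-\delta$ and squared Hilbert--Schmidt norm $b_{ij}:=\tr(\mathbf B_i\mathbf B_j)$. Consequently,
\[
\bigl|\tr[(\mathbf A_i\mathbf A_j)^l]\bigr|=\bigl|\tr[(\mathbf C_i\mathbf W\mathbf C_j\mathbf W^\top)^l]\bigr|\le(1-\delta)^{2l-2}b_{ij}.
\]
Moreover, $\sum_jb_{ij}\le C$ by \eqref{eq:operators}. It follows that
\[
\mathbb E\Bigl[\Bigl(\frac1M\sum_i\mathcal L_i-1\Bigr)^2\Bigr]\le\frac1{M^2}\sum_{i,j}(e^{Cb_{ij}}-1)\le\frac CM.
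\]
The uniform mixture of the laws $\mathrm N(0,\mathbf I+\mathbf A_i)$ is thus within $Cd^{-1/4}$ of $\mathrm N(0,\mathbf I)$ in total variation.

\emph{Step 3: exact matching.} Independently reserve each index with probability $\delta$, using the same choices for both samples. Reserved observations have law $Q$ in both samples. The others have law $Q$ in the first sample and $\widetilde Q_\iota$ in the second. Condition on these choices. Except with probability $C/n$, at least $\delta n/2$ indices are reserved. Let $n_1$ be the number of remaining indices.

Let $\phi=(\phi_1,\ldots,\phi_d)$, where $\phi_l'$ is the Chebyshev polynomial of degree $l-1$. Matching the sums of $\phi$ is equivalent to matching the first $d$ sample moments. By \citet{KMT75}, a sample $U_1,\ldots,U_{n_1}$ from any continuous law $G$ can be coupled with a Brownian bridge $\mathbb B$ so that
\[
\sup_u\Bigl|\sum_j\mathbf 1_{\{U_j\le u\}}-n_1G(u)-\sqrt{n_1}\,\mathbb B(G(u))\Bigr|\le C\log n
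\]
outside an event of probability $C/n$. For $G$ on $[-1,1]$, integration by parts and $|\phi_l'|\le1$ then give
\[
\sum_j\phi(U_j)=n_1\int\phi\dd G+\sqrt{n_1}\,\zeta+R,\qquad|R|\le C\sqrt d\log n,
\]
where $\zeta$ is centered Gaussian with the covariance matrix of $\phi$ under $G$.

Apply this to $G=Q$ and, conditionally on $\iota$, to $G=\widetilde Q_\iota$. The means agree by Step~1. By Step~2, the two vectors $\zeta$ can be made equal outside an event of probability $Cd^{-1/4}$. Glue the two constructions along this coupling. Off the exceptional events, the difference $\Delta$ between the two sums satisfies $|\Delta|\le C\sqrt d\log n$.

We remove $\Delta$ by applying Lemma~\ref{lem:shift} to the reserved observations. Center the intervals at the nodes $\cos\{(2l-1)\pi/(2d)\}$, $l=1,\ldots,d$, and take $6r=d^{-3}$. For large $d$ they are disjoint and lie in $[-1,1]$. At the nodes, the rows of $\mathbf J$ are orthogonal and have squared length at least $d/2$. Since $|\phi_l''|\le d^2$, the matrix $\mathbf J$ stays within $1/2$ of its value at the nodes in operator norm. Hence $\|\mathbf J^{-1}\|\le2$ on the box, and $|\phi''|\le d^{5/2}\le1/r$. The lemma applies with $\Gamma$ independent of $d$. Its failure probability is at most $Cd^{11/2}n^{-1/2}\log n$, which proves (c).
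\end{proof}

\subsection{Matching transforms and parameter estimates}

Let $\mathscr G$ be a family of distributions whose densities are uniformly bounded on each compact subset of $(1,\infty)$. Examples are $\{P\}$, the Pareto family and the shifted exponential family. The next theorem is the basis of all our lower bounds.

\begin{thm}\label{thm:coupling}
Assume \textup{(A)}. Let $0\le a\le1$, $0<c<\pi^2m_a(P)/2$, and $\frac12\log n\le\ell_n\le n^{1/12}$ for large $n$. Let $\phi$ be a fixed finite vector of functions that are holomorphic on $\mathbb C_a$ and real on $(1,\infty)$. There are a compact set $E\subset\mathbb C_a$ and, for large $n$, finite sets $\mathscr F_n$ of absolutely continuous distributions with
\[
d_K(F,\mathscr G)\ge c/\ell_n\qquad\text{for all }F\in\mathscr F_n,
\]
such that the following holds. A sample $X_1,\ldots,X_n$ from $P$ can be coupled with a sample $X_1',\ldots,X_n'$ from one uniformly chosen member of $\mathscr F_n$ so that, with probability tending to one, $\sum_j\phi(X_j')=\sum_j\phi(X_j)$ and
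\begin{equation}\label{eq:coupling}
\Bigl|\frac1n\sum_{j=1}^n\{h(X_j')-h(X_j)\}\Bigr|\le e^{-\ell_n}\max_E|h|
\end{equation}
simultaneously for all functions $h$ holomorphic on $\mathbb C_a$.
\end{thm}

\begin{proof}
We first choose a coordinate in which these functions are well approximated by polynomials. For $x_0>1$, $0<b<x_0-1$, $0<\beta<\pi$ and large $\lambda$, put
\[
\sigma(\vartheta):=1-a+(a+b)\cosh\{\lambda\sin(\vartheta/2)\},\qquad v:=\beta/\lambda.
\]
Since $\sin^2(\vartheta/2)=(1-u)/2$, this is an entire function of $u=\cos\vartheta$. Its derivative in $u$ does not vanish on $[-1,1]$, and it maps $[0,\pi]$ onto a compact interval $K\subset(1,\infty)$. For large $\lambda$ we have $\lambda\sinh(v/2)<\pi/2$. Therefore $E:=\sigma(\{|\operatorname{Im}\vartheta|\le v\})$ is a compact subset of $\mathbb C_a$.

Let $\sigma(\vartheta_0)=x_0$ with $\vartheta_0\in(0,\pi)$. Then $\vartheta_0\to0$ as $\lambda\to\infty$, and
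\[
v\sigma'(\vartheta_0)=\frac\beta2\cos(\vartheta_0/2)\sqrt{(x_0-1+a)^2-(a+b)^2}.
\]
By the assumption on $c$, we can fix $x_0$, $b$, $\beta$ and $\lambda$, in this order, such that
\begin{equation}\label{eq:choice}
\pi v\,p(x_0)\sigma'(\vartheta_0)>c.
\end{equation}

For small $\eps>0$, decompose
\[
P=P|_{K^c}+\eps P|_K+(1-\eps)P|_K.
\]
Let $Q$ be the law of $u$ under $P(\,\cdot\mid K)$, so that $q(\vartheta_0)=p(x_0)\sigma'(\vartheta_0)/P(K)$. Apply Proposition~\ref{prop:moments} with $d:=\lceil(1+\eps)\ell_n/v\rceil$. The members of $\mathscr F_n$ arise by replacing $Q$ by $Q_i$ in the third component of $P$. Each of them gives mass at least $(1-\eps)^22\pi p(x_0)\sigma'(\vartheta_0)/d$ to an interval in $K$ of length at most $C\eps/d$. Every $G\in\mathscr G$ gives this interval mass at most $C\eps/d$, with $C$ independent of $\eps$. The Kolmogorov distance is at least half the difference of these masses. By \eqref{eq:choice}, it is at least $c/\ell_n$ if $\eps$ is small and $n$ is large.

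Generate both samples with the same component labels, and use identical observations in the first component. With probability tending to one, the other two components each contain at least $n/C$ observations. Couple the third component by Proposition~\ref{prop:moments}(c). The failure probability tends to zero because $d\to\infty$ and $d=O(n^{1/12})$.

For $h$ holomorphic on $\mathbb C_a$, the function $h\circ\sigma$ is even and $2\pi$-periodic. Shifting the contour in its Fourier coefficients gives
\begin{equation}\label{eq:cosine}
h(\sigma(\vartheta))=\sum_{l\ge0}c_l\cos(l\vartheta),\qquad|c_l|\le2e^{-vl}\max_E|h|.
\end{equation}
When the moments match, the terms with $l\le d$ cancel. The two sums of $h$ over the third component then differ by at most $Cne^{-(1+\eps)\ell_n}\max_E|h|$. In particular, the difference $\Delta$ of the sums of $\phi$ satisfies $|\Delta|\le Cne^{-(1+\eps)\ell_n}=o(\sqrt n)$.

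We may assume that the constant function and the coordinates of $\phi$ are linearly independent. By analyticity, the coordinates of $\phi'$ are then linearly independent on $K$. Hence the hypotheses of Lemma~\ref{lem:shift} hold on some fixed intervals in $K$. Applied to the second component, that lemma removes $\Delta$ with probability tending to one. It changes a sum of $h$ by at most $C|\Delta|\max_K|h'|$. Differentiating \eqref{eq:cosine} in $u$ shows that $\max_K|h'|\le C\sum_ll^2|c_l|\le C\max_E|h|$. The left side of \eqref{eq:coupling} is thus at most $Ce^{-(1+\eps)\ell_n}\max_E|h|$, which suffices for large $n$.
\end{proof}

\begin{rmk}\label{rmk:shape}
The members of $\mathscr F_n$ agree with $P$ outside $K$. By Proposition~\ref{prop:moments}(a) and \eqref{eq:cosine}, they satisfy $\int\log x\dd(F-P)\to0$ uniformly. If $P=\mathcal P(\alpha)$, Chebyshev's inequality therefore gives $\ah\to\alpha$ in probability along every sequence $F_n\in\mathscr F_n$.
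\end{rmk}

\section{Asymptotics}\label{sec:asymptotics}

\subsection{Tests with finite accuracy}

Fix $\phi$ as in Theorem~\ref{thm:coupling} with $a=0$, and put $\overline\phi_n:=n^{-1}\sum_j\phi(X_j)$. A \emph{rule} is any test of the form $\Phi_n(L_n,\overline\phi_n)\in\{0,1\}$, where $1$ means rejection and the first argument of $\Phi_n$ ranges over functions on $(0,\infty)$. With $\phi=\log$, this includes every function of $Z_n$ and $\ah$, because
\[
\frac1n\sum_jg_{t,\ah}(X_j)=tL_n(t)+(\ah+1)\int_0^\infty e^{-s}L_n(t+s)\dd s.
\]
Since $L_n$ determines the sample up to order, a lower bound requires some restriction on the rule. We restrict the accuracy on which it relies. Let $\overline\Phi_n$ and $\underline\Phi_n$ be the maximum and minimum of $\Phi_n(L,\overline\phi_n)$ over all $L$ with
\[
\sup_{t>0}|L(t)-L_n(t)|\le e^{-\ell_n}.
\]
The size of the rule at this accuracy is $\PP_P[\overline\Phi_n=1]$. Outer probabilities are used if necessary.

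\begin{thm}\label{thm:accuracy}
Assume \textup{(A)}, and let $\frac12\log n\le\ell_n\le n^{1/12}$ for large $n$.
\begin{itemize}
\item[(a)] If $0<c<\pi^2m_0(P)/2$, then for every sequence of rules there are distributions $F_n$ with $d_K(F_n,\mathscr G)\ge c/\ell_n$ for large $n$ and
\[
\PP_{F_n}[\Phi_n(L_n,\overline\phi_n)=1]\le\PP_P[\overline\Phi_n=1]+o(1).
\]
\item[(b)] There is a sequence of rules with $\PP_P[\overline\Phi_n=1]\to0$ such that, for every $c>\pi^2m_0(P)/2$,
\[
\sup\bigl\{\PP_F[\underline\Phi_n=0]:d_K(F,P)\ge c/\ell_n\bigr\}\to0.
\]
\end{itemize}
\end{thm}

\begin{proof}
For (a), use Theorem~\ref{thm:coupling} with $a=0$. The functions $z\mapsto e^{-t(z-1)}$ are bounded by one on $E$. With probability tending to one, the two empirical transforms thus differ by at most $e^{-\ell_n}$, and the vectors $\overline\phi_n$ agree. On this event, rejection for the second sample implies $\overline\Phi_n=1$ for the first. The asserted inequality holds for the average power over $\mathscr F_n$, and hence for some member.

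For (b), accept an input $L$ if and only if some distribution $G$ satisfies $d_K(G,P)\le n^{-1/3}$ and $\sup_t|L_G(t)-L(t)|\le e^{-\ell_n}$. Under $P$, the choice $G=\Fn$ shows that $\overline\Phi_n=0$ with probability tending to one. Conversely, $\underline\Phi_n=0$ yields such a $G$ with $\sup_t|L_G(t)-L_n(t)|\le2e^{-\ell_n}$. Choose $a>0$ with $\pi^2m_a(P)/2<c$. Then \eqref{eq:inversion}, with $F=\Fn$ and $j=0$, gives
\[
d_K(\Fn,P)\le\frac{\pi^2m_a(P)+o(1)}{2\ell_n}.
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality, the probability of this event tends to zero uniformly over $d_K(F,P)\ge c/\ell_n$.
\end{proof}

For example, accuracy $n^{-\gamma}$ with fixed $\gamma\ge1/2$ gives the boundary $\pi^2m_0(P)/(2\gamma\log n)$. No polynomial accuracy gives a polynomial rate.

\subsection{Arbitrary weights}

We return to the Pareto family. For weighted statistics, we can dispense with any assumption on accuracy. An \emph{elementary decision} is the indicator of an event
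\[
\int_0^\infty Z_n^2\dd w>\kappa\qquad\text{or}\qquad Z_n\in\mathcal A.
\]
Here $w$ is a nonnegative measure for which the integral is almost surely finite under $H_0$. The set $\mathcal A$ is a measurable increasing set of continuous functions, meaning that $z\in\mathcal A$ and $z'\ge z$ imply $z'\in\mathcal A$. The objects $w$, $\kappa$ and $\mathcal A$ may depend measurably on $n$, on $\ah$, and on random numbers independent of the data.

A \emph{weighted test} is any measurable function of $\ah$, the random numbers, and $n^{o(1)}$ elementary decisions. This includes tests based on $\sup_tw(t)|Z_n(t)|$ and two-sided tests based on $\int Z_n\dd w$, with $w\ge0$, since each is determined by two increasing sets. It includes parametric-bootstrap and plug-in covariance-operator calibration. It also includes taking the smallest $p$-value over a grid of $n^{o(1)}$ weights.

The next lemma shows that no elementary decision is sensitive to small perturbations that decay exponentially in $t$. Its proof uses the antichain bound of \citet{E45} and the decoupling argument of \citet{CTV06}.

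\begin{lem}\label{lem:anti}
Let the observations have law $\mathcal P(\alpha)$, fix $\rho>0$, and put $b(t):=e^{-\rho t}$. There is a constant $C=C(\alpha,\rho)$ such that, for all $w$, $\kappa$ and $\mathcal A$ as above and all $0<\eps\le1$,
\begin{align}
\PP\Bigl[w\ne0,\ \Bigl|\int Z_n^2\dd w-\kappa\Bigr|\le\eps\int b^2\dd w\Bigr]&\le C(\eps+n^{-1})^{1/4},\label{eq:antiQ}\\
\PP[Z_n-\eps b\notin\mathcal A,\ Z_n+\eps b\in\mathcal A]&\le C(\eps+n^{-1/2}).\label{eq:antiM}
\end{align}
\end{lem}

\begin{proof}
We first write $Z_n$ as a conditional Rademacher sum while keeping $\ah$ fixed. Put $Y_j:=\log X_j$, and write the unordered pair $\{Y_{2i-1},Y_{2i}\}$ as $\{H_i(1+V_i),H_i(1-V_i)\}$ with $V_i\ge0$. Since the $Y_j$ are exponential, $V_i$ is uniform on $(0,1)$ and independent of $H_i$. Write $V_i=U_i+(1-\xi_i)/4$, where $U_i$ is uniform on $(0,1/2)$ and $\xi_i$ is an independent uniform sign.

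The function $G_t(y):=g_{t,\ah}(e^y)$ is convex. Indeed, with $x=e^y$,
\begin{equation}\label{eq:convex}
G_t''(y)=\Bigl\{t^3x^2+\ah t^2x+(\ah+1)t+\frac{\ah+1}{x}\Bigr\}e^{-t(x-1)}\ge\frac{e^{-t(x-1)}}{x}.
\end{equation}
Let $e^{4\tau}=1+\rho$, and call a pair \emph{good} if $\tau\le H_i\le2\tau$. For a good pair, the function $V\mapsto G_t(H_i(1+V))+G_t(H_i(1-V))$ has derivative zero at zero. By \eqref{eq:convex}, its second derivative on $[0,1]$ is at least $2\tau^2b(t)/(1+\rho)$. Its increment from $U_i$ to $U_i+1/2$ is therefore at least $\tau^2b(t)/\{4(1+\rho)\}$.

Condition on the random numbers, all $H_i$ and $U_i$, the signs of the pairs that are not good, and the unpaired observation if there is one. This fixes $\ah$, $w$, $\kappa$ and $\mathcal A$. After relabeling, and for some $c=c(\alpha,\rho)>0$,
\begin{equation}\label{eq:rademacher}
Z_n=z_0+\sum_{i=1}^N\xi_iz_i,\qquad z_i\ge cn^{-1/2}b\quad(i\ge1),
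\end{equation}
with fixed functions $z_i$. The number $N$ of good pairs is at least $cn$, except with exponentially small probability. It suffices to prove both bounds conditionally when $N\ge cn$ and $n$ is large.

By \citet{E45}, a subset of $\{-1,1\}^N$ that contains no chain of $k+1$ elements has probability at most $kN^{-1/2}$. In particular, if at least $N'$ of the real numbers $a_i$ have modulus at least $\theta>0$, then
\begin{equation}\label{eq:LO}
\sup_x\PP\Bigl[\Bigl|\sum_ia_i\xi_i-x\Bigr|\le r\Bigr]\le\frac{1+r/\theta}{\sqrt{N'}}.
\end{equation}
Along a chain of $k+1$ elements, \eqref{eq:rademacher} increases by at least $2kcn^{-1/2}b$. For $k=\lceil\eps\sqrt n/c\rceil$, the two ends of the chain cannot both belong to the event in \eqref{eq:antiM}. This proves \eqref{eq:antiM}.

For \eqref{eq:antiQ}, finiteness of the statistic for all sign patterns shows that the $z_i$ and $b$ belong to $L^2(w)$. Normalize $\int b^2\dd w=1$. Then $\int z_iz_j\dd w\ge c^2/n$ for $i,j\ge1$. Split $\{1,\ldots,N\}$ into sets $I$ and $J$ of size at least $\lfloor N/2\rfloor$, and let $\xi_i'$, $i\in I$, be independent copies of the signs in $I$. Subtracting the statistic computed with these copies from the original one gives
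\[
a_0+\sum_{j\in J}a_j\xi_j,\qquad a_j:=2\sum_{i\in I}(\xi_i-\xi_i')\int z_iz_j\dd w,
\]
where $a_0$ does not depend on the signs in $J$. By Jensen's inequality, the square of the conditional probability of the event in \eqref{eq:antiQ} is at most the probability that both statistics lie within $\eps$ of $\kappa$. It is therefore at most $\PP[|a_0+\sum_{j\in J}a_j\xi_j|\le2\eps]$.

Applying \eqref{eq:LO} conditionally on the copies gives $\PP[|a_j|\le\sqrt{\eps/n}]\le C(\sqrt\eps+n^{-1/2})$ for each $j\in J$. By Markov's inequality, at least half of these coefficients exceed $\sqrt{\eps/n}$ in modulus, except with twice that probability. A second application of \eqref{eq:LO}, now to the signs in $J$, bounds the squared probability by $C(\sqrt\eps+n^{-1/2})$. This proves \eqref{eq:antiQ}.
\end{proof}

\begin{thm}\label{thm:weights}
Fix $\alpha>0$ and $0<c<\pi^2m_0(\alpha)$. For every sequence of weighted tests, there are distributions $F_n$ with $d_K(F_n,\mathscr P)\ge c/\log n$ for large $n$, under which $\ah\to\alpha$ in probability, such that
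\[
\PP_{F_n}[\text{reject}]\le\PP_{\mathcal P(\alpha)}[\text{reject}]+o(1).
\]
\end{thm}

\begin{proof}
Choose $0<\gamma<1$ with $(\frac12+\gamma)c<\pi^2m_0(\alpha)/2$. Apply Theorem~\ref{thm:coupling} with this constant, $a=0$, $\phi=\log$, $\mathscr G=\mathscr P$ and $\ell_n=(\frac12+\gamma)\log n$. Use the same random numbers for both samples, and mark quantities from the second sample by a prime. Put $3\rho:=\min_E\operatorname{Re}z-1>0$.

With probability tending to one, we have $\widehat\alpha_n'=\ah\le2\alpha$ and, by \eqref{eq:coupling} and \eqref{eq:envelope},
\begin{equation}\label{eq:twobounds}
|Z_n'(t)-Z_n(t)|\le Cn^{-\gamma}(1+t)e^{-3\rho t},\qquad|Z_n(t)|\le(1+t)\log n
\end{equation}
for all $t>0$. On this event both samples use the same $w$, $\kappa$ and $\mathcal A$. With $\eps_n:=n^{-\gamma/2}$, $b(t)=e^{-\rho t}$ and large $n$, it follows from \eqref{eq:twobounds} that
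\[
|Z_n'-Z_n|\le\eps_nb,\qquad|(Z_n')^2-Z_n^2|\le\eps_nb^2.
\]
An elementary decision can then differ between the samples only on the corresponding event of Lemma~\ref{lem:anti}, which has probability at most $Cn^{-\gamma/8}$. A union bound shows that all $n^{o(1)}$ decisions agree with probability tending to one. The average power over $\mathscr F_n$ thus differs from the size by $o(1)$. Choose a member with the smallest power, and apply Remark~\ref{rmk:shape}.
\end{proof}

\subsection{The boundary of \texorpdfstring{$S_n$}{Sn} and an optimal weight}

Define
\[
S_{n,a}:=\frac1n\int_0^\infty Z_n^2(t)e^{-2at}\dd t\quad(0<a\le1),\qquad S_{n,0}:=\frac1n\int_0^\infty\frac{Z_n^2(t)}{(1+t)^4}\dd t.
\]
Thus $S_{n,1}=S_n$. We reject if $nS_{n,a}>\kappa_n$, where $\kappa_n$ is a function of $\ah$ and independent random numbers. By \eqref{eq:envelope}, parametric-bootstrap critical values at a fixed level are bounded in probability whenever $\ah\to\alpha\in(0,\infty)$ in probability.

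\begin{thm}\label{thm:Sn}
Fix $\alpha>0$ and $0\le a\le1$. Consider sequences $F_n$ of distributions on $[1,\infty)$ under which $\ah\to\alpha$ in probability and which satisfy $d_K(F_n,\mathscr P)\ge c/\log n$ for large $n$.
\begin{itemize}
\item[(a)] If $0<c<\pi^2m_a(\alpha)$, then along some such sequence
\[
\PP_{F_n}[nS_{n,a}>\kappa_n]\le\PP_{\mathcal P(\alpha)}[nS_{n,a}>\kappa_n]+o(1).
\]
\item[(b)] If $c>\pi^2m_a(\alpha)$, then $\PP_{F_n}[nS_{n,a}>\kappa_n]\to1$ along every such sequence for which $\kappa_n$ is bounded in probability.
\end{itemize}
In particular, $S_{n,0}$ attains the bound of Theorem~\ref{thm:weights}.
\end{thm}

\begin{proof}
For $a=0$, part (a) is contained in Theorem~\ref{thm:weights}. For $a>0$, use the coupling as in that proof, but with the half-plane $\mathbb C_a$ and with $(\frac12+\gamma)c<\pi^2m_a(\alpha)/2$. Since $E$ is compact in $\mathbb C_a$, there is a $\rho'>0$ such that, with probability tending to one,
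\[
e^{-at}|Z_n'(t)-Z_n(t)|\le Cn^{-\gamma}(1+t)e^{-\rho't}\qquad\text{for all }t>0.
\]
The square roots of $nS_{n,a}'$ and $nS_{n,a}$ then differ by at most $Cn^{-\gamma}$. By \eqref{eq:envelope}, the statistics themselves differ by at most $n^{-\gamma/2}$ with probability tending to one. Inequality \eqref{eq:antiQ} with $\rho=1$ shows that the two decisions agree with probability tending to one, and (a) follows as before.

For (b), first let $a>0$, and put
\[
\Psi(t):=\int x^{-1}e^{-tx}\dd\{\Fn-\mathcal P(\ah)\}(x).
\]
The Stein--Laplace identity gives $D_n=t\Psi'-(\ah+1)\Psi$. Since $\Psi$ is bounded, integration yields
\[
\Psi(t)=-\int_1^\infty s^{-\ah-2}D_n(ts)\dd s.
\]
Let $\Lambda$ be as in Lemma~\ref{lem:inversion}, with $F=\Fn$, $G=P=\mathcal P(\ah)$ and $j=1$. Because $e^{(1-a)t}\le e^{(1-a)ts}$ for $s\ge1$, Minkowski's inequality gives
\[
\Lambda=\|e^{(1-a)t}\Psi\|_{L^2}\le\frac{\|e^{(1-a)t}D_n\|_{L^2}}{\ah+3/2}\le\sqrt{S_{n,a}}.
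\]
With probability tending to one, $\kappa_n\le\log n$, and acceptance then implies $\Lambda\le\sqrt{\log n/n}$. By \eqref{eq:inversion} with $\ell=\frac12\log n$, it implies
\[
d_K(\Fn,\mathscr P)\le\frac{\pi^2m_a(\ah)+o(1)}{\log n}
\]
whenever $\alpha/2\le\ah\le2\alpha$. However, $m_a(\ah)\to m_a(\alpha)$ in probability and $d_K(\Fn,\mathscr P)\ge c/\log n-O_{\PP}(n^{-1/2})$. The probability of acceptance therefore tends to zero.

For $a=0$, choose $a'>0$ with $\pi^2m_{a'}(\alpha)<c$, and apply the preceding argument using $S_{n,a'}\le CS_{n,0}$.
\end{proof}

At $\alpha=1$, the boundary is $\pi^2/(2\log n)$ for $S_n$ and $\pi^2/(4\log n)$ for $S_{n,0}$. The largest possible gain from weighting is a factor of two in this case.

\section{Further tests and examples}\label{sec:examples}

The argument for arbitrary weights also applies to classical exponentiality tests. For observations $Y_j\ge0$, let $\ah:=n/\sum_jY_j$, and redefine
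\[
Z_n(t):=\frac{\sqrt n}{t^2}\Bigl\{\frac{\ah}{\ah+t}-\frac1n\sum_je^{-tY_j}\Bigr\}.
\]
The factor $t^{-2}$ and a rescaling of $t$ by $\ah$ can be absorbed into the weight. The resulting weighted tests include those of \citet{H93} and \citet{HM02}. With $Y_j=\log X_j$, they include the Mellin-transform Pareto test of \citet{M09}.

\begin{cor}
Theorem~\ref{thm:weights} holds for this process, with the exponential family in place of $\mathscr P$, for every $0<c<\pi^2/e$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:coupling} to $1+Y_j$ with $\phi(z)=z$; here $m_0=1/e$. In Lemma~\ref{lem:anti}, replace $G_t$ by
\[
G_t(y):=\frac{e^{-ty}-1+ty}{t^2}.
\]
The identity $G_t''(y)=e^{-ty}$ takes the place of \eqref{eq:convex}. It remains to verify \eqref{eq:twobounds}. Since the sample means agree, its first inequality follows from \eqref{eq:coupling}, applied to $G_t$ for $t\le1$ and to $t^{-2}e^{-ty}$ for $t>1$. The fitted and empirical laws have the same mean, and $0\le G_t'(y)\le y$. Hence, with $\Fn$ now computed from the $Y_j$,
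\[
\sup_t|Z_n(t)|\le\sqrt n\int_0^\infty y\,\bigl|\Fn(y)-1+e^{-\ah y}\bigr|\dd y=O_{\PP}(1),
\]
which gives the second inequality.
\end{proof}

\begin{rmk}
Shape restrictions of finite order do not restore a polynomial rate. Fix an integer $s\ge1$ and a small $\theta>0$. In \eqref{eq:psi}, replace the exponent $2$ by $2s+2$ and multiply by $\theta d^{-s}$, and take $\nu=d+k+2s+2$. The degree conditions and \eqref{eq:psibounds} persist, and so does the coupling. As a function of $u$, the perturbation of the density is $\theta d^{-s}(1-u^2)^{s+1/2}R(u)$, where $R$ is a uniformly bounded polynomial of degree $O(d)$. Bernstein's inequality $|R^{(j)}(u)|\le Cd^j(1-u^2)^{-j/2}$ shows that its $C^s$ norm is $O(\theta)$.

For $P=\mathcal P(\alpha)$ and small $\theta$, the alternative densities therefore satisfy $(-1)^jf^{(j)}>0$ for all $j\le s$. Integrating the perturbation over $|\vartheta-\vartheta_i|\le\delta/\nu$ shows that their distance from $P$ is at least $d^{-s-1}/C$. The same order holds for their distance from $\mathscr P$, since agreement with $P$ near $x=1$ gives $d_K(P,G)\le Cd_K(F,G)$ for all $G\in\mathscr P$. Thus Theorem~\ref{thm:weights} holds within this class at distance $c_s(\log n)^{-s-1}$, for some $c_s>0$ depending on $s$ and $\alpha$. For $s=2$, the alternative densities are decreasing and convex.
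\end{rmk}

An explicit density illustrates the scale of the effect. Under $P=\mathcal P(1)$, the variable $\log(X-1)$ has the symmetric logistic law, so
\[
f_\omega(x):=x^{-2}\bigl[1+\sin\{\omega\log(x-1)\}\bigr],\qquad x>1,
\]
is a probability density. Rotating the ray of integration in $\int_0^\infty e^{-ts}s^{i\omega}(1+s)^{-2}\dd s$ to the imaginary axis gives
\[
\sup_t|L_{F_\omega}(t)-L_P(t)|\le\frac\pi2e^{-\pi\omega/2}\qquad(\omega>0).
\]
For $\omega=10$, this is less than $2.4\cdot10^{-7}$, and hence less than $n^{-1/2}$ for every $n\le10^{13}$. Integration over $0\le\log(x-1)\le\pi/10$ shows that $d_K(F_{10},P)>0.024$. By comparison, the $5\%$ critical value of the Kolmogorov--Smirnov test of $P$ is about $0.0136$ at $n=10^4$.

\section{Conclusion}\label{sec:conclusion}

Squaring the Stein--Laplace discrepancy gives consistency against fixed alternatives with a finite positive logarithmic moment, but the resulting test resolves the Kolmogorov distance only at the order $1/\log n$. Among the departures that it misses are localized oscillations of the density with wavelength of that order. A different weight can reduce the constant from $\pi^2m_1(\alpha)$ to $\pi^2m_0(\alpha)$, and no weighted test can reduce it further. The choice between bootstrap and covariance-operator calibration does not affect the lower bounds, because the coupled samples have the same fitted shape. Rules outside the weighted class face the boundary of Theorem~\ref{thm:accuracy}, which over the stated range is inversely proportional to the number of digits of the transform on which they rely.

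These are worst-case results, and they are compatible with the good power of Laplace-transform tests against many standard alternatives. They suggest using such a test together with one based on the empirical distribution function. A Bonferroni combination with the Kolmogorov--Smirnov test already restores the order $n^{-1/2}$.

Some questions remain. The constants are first-order asymptotic quantities, and we have not examined their numerical accuracy at moderate sample sizes. The exponent $1/12$ comes from our application of Lemma~\ref{lem:shift} and has not been optimized. Theorem~\ref{thm:weights} does not cover general selection among a continuum of quadratic weights by features of the data other than $\ah$. Theorem~\ref{thm:accuracy} covers such procedures when they are computed from the transform with finite accuracy. Transforms with complex arguments and multivariate transforms require a separate analysis.

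\end{document}
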